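# Online Scheduling for LLM Serving under Any Geometry: A Prophet Inequality for Latency with Poisson Arrivals and Load Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

Latency guarantees for Large Language Model (LLM) serving compare an online scheduler with the hindsight optimum, which sees all future arrivals. We prove such a comparison for every non-preemptive scheduling system with downward-closed per-step constraints. We assume Poisson arrivals with known rates, and that each request reveals its length on arrival. For every $\varepsilon\in(0,1]$, an online policy has expected latency $O(\varepsilon^{-6}\log 2\kappa)$ times that of the hindsight optimum facing $1+\varepsilon$ times the traffic. Here $\kappa$ counts the ways to place one request over a given time step. The ratio does not otherwise depend on the load, the length distribution or the constraints.

For growing Key-Value (KV) caches on $G$ GPUs and outputs of at most $o_{\max}$ tokens, the ratio is $O(\varepsilon^{-6}\log(2Go_{\max}))$, with no extra memory. For jobs with fixed resource demands and one service mode, including slotted M/G/$k$ and multiserver-job queues, it is $O(\varepsilon^{-6})$. Neither the logarithm nor the load slack can be removed from the general theorem. The result is information-theoretic: the policy is not claimed to run in polynomial time.

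## 1 Introduction

An LLM request holds a KV cache that grows with every generated token. Admitting it commits memory far into the future, before the scheduler knows which other requests will need that memory. Jaillet et al. [2] formalized this problem and proposed the hindsight optimum as its benchmark. Under adversarial arrivals the benchmark is out of reach: the best deterministic competitive ratio is linear in the number of requests [6].

Kong, Qi, Ye and Zhou [1] studied the same benchmark under Poisson arrivals. Their bound for Smallest Volume First (SVF) concerns one GPU, geometric output lengths independent of the prompts, and memory load below one half. They leave multi-GPU clusters as a future direction. Bao [5] obtains a ratio tending to 1 at any fixed load below capacity, when memory tends to infinity and request sizes stay bounded. *Appendix A discusses further related work.*

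Both analyses rely on the shape of a request and on a regime in which the optimum is easy to bound from below. Outside such regimes, the optimum depends on how large requests pack and on how long requests block short ones. This leaves a basic question: **under Poisson traffic, how much can knowledge of future arrivals be worth?**

We answer it, given a small slack in load, without characterizing the optimum. Our policy, *Lazy Hindsight*, imitates an optimal schedule for slightly heavier ghost traffic. It samples that schedule piece by piece and feeds real requests into it. Our contributions are threefold:

- **A reduction from online to hindsight scheduling.** With known Poisson rates and lengths known on arrival, one policy applies to every non-preemptive system with downward-closed constraints. It loses a factor $O(\varepsilon^{-6}\log2\kappa)$ against the optimum at $1+\varepsilon$ times the traffic (Theorem 3.1).
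- **Guarantees for all length distributions.** With the same slack, the ratio is logarithmic for KV-cache scheduling on one or many GPUs, without spare memory and even if one request can fill a GPU. It depends only on $\varepsilon$ for fixed resource demands and one service mode (Corollary 3.1.1, Theorem 3.2).
- **Limits of the reduction.** In general systems the factor $\log\kappa$ is necessary. Without slack, the ratio is unbounded even when $\kappa=1$ (Theorems 3.3 and 3.4).

These results do not bound SVF itself, which is efficient and is analyzed in [1] without slack.

## 2 Method

### 2.1 Preliminaries

**Scheduling systems.** Time proceeds in steps $t=0,1,\dots$, and there are finitely many request *types*. At each step an independent $\mathrm{Poi}(\lambda_\tau)$ number of type-$\tau$ requests arrives, with $\lambda_\tau>0$. Let $\lambda=\sum_\tau\lambda_\tau$.

Each type has its own set of *placements*. A placement covers a nonempty finite interval of steps $[b,c)$, its *span*. A schedule gives each request a placement of its type with $b\ge a$, where $a$ is the arrival step. The request's latency is $c-a$.

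For each step $t$ there is a family $\mathcal F_t$ of multisets of placements, closed under taking sub-multisets. A schedule is *feasible* if, for every $t$, the multiset of its placements covering $t$ lies in $\mathcal F_t$. The *resolution* is
$$\kappa=\max_{\tau,t}\ \#\{\text{placements of type }\tau\text{ that cover step }t\}<\infty .$$

**Stationary and static systems.** A system is *stationary* with $G$ modes if:

- a placement consists of an arbitrary start step and one of at most $G$ modes;
- the type and mode determine the duration, which is at most $o_{\max}$;
- feasibility at a step depends only on the types, modes and ages of the running requests.

Then $\kappa\le Go_{\max}$. The system is *static* if feasibility does not depend on the ages either.

**LLM inference.** A type is a pair $(s,o)$ of prompt and output lengths, and a mode is a GPU. A request runs for $o$ consecutive steps and holds $s+j$ tokens in its $j$-th step. GPU $g$ holds at most $M_g$ tokens. This system is stationary, and $G=1$ is the model of [1, 2].

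### 2.2 Algorithm

**Parameters.** Fix $\varepsilon\in(0,1]$ and let $\gamma=1+\varepsilon$. Let $\eta$ be the largest power of $1/2$ with $\eta\le\varepsilon/4$, and set
$$\beta=\gamma(1-\eta)-1\in[\varepsilon/2,1],\qquad \zeta=\beta^2/1728 .$$
Let $n$ be the least power of two with $n\ge 2\ln(\kappa+2)/\zeta$. Let $h=n/\eta=O(\varepsilon^{-3}\log2\kappa)$.

**Time tree.** The *roots* are the intervals $[0,h),[h,2h),[2h,4h),\dots$. Repeated halving makes each root a binary tree of *nodes*, whose leaves are steps. A node $v$ with $|v|\ge h$ has $n$ *cells*, its descendants of length $|v|/n$. The *head* of a cell is its first $1-\eta$ fraction.

**Ghost schedule.** For each root, let $\Omega$ consist of Poisson arrivals on that root at rates $\gamma\lambda_\tau$, together with a fixed optimal schedule for them. Consider the type-$\tau$ ghost requests arriving in the head of a cell $C$. Let $X_{\tau,C}$ count those whose span lies inside $C$, listed in a fixed order, and let $D_{\tau,C}$ count the others. Then
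$$X_{\tau,C}+D_{\tau,C}\sim\mathrm{Poi}(\mu),\qquad \mu=(1+\beta)\lambda_\tau|C| .$$

The policy never samples all of $\Omega$. It keeps an event $E$ recording what it knows. To *ask* a question, it draws the answer from its conditional law given $E$, and intersects $E$ with that answer.

**Reading with a lag.** Give each real request the timestamp $a+U$, with $U$ independent and uniform on $[0,1)$. The type-$\tau$ timestamps form a Poisson process of rate $\lambda_\tau$. The policy reads this stream through a pointer $q_\tau$, initially 0, and never looks beyond it. The *lag* at time $t$ is $t-q_\tau$.

The next lemma lets real arrivals supply the answer to a question. It is a consequence of the Poisson–Föllmer construction [15, 16], and is proved in Appendix B.1.

**Lemma 2.1 (Reader).** *Let $Q$ be a law on the nonnegative integers with bounded density with respect to $\mathrm{Poi}(\mu)$. There is a randomized procedure that reads a unit-rate Poisson process up to a stopping time $\Lambda\le\mu$ and outputs $X\sim Q$, such that $X$ is at least the number of points read. For every $\theta>0$,*
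$$\mathbb E[\mu-\Lambda]\le \frac{\theta\mu}{2}+\frac{\mathrm{KL}(Q\,\|\,\mathrm{Poi}(\mu))}{\theta}.$$

On the type-$\tau$ stream, the Reader advances $q_\tau$ by $\Lambda/\lambda_\tau$.

**Lazy Hindsight.** Each root is visited with the trivial event. The procedure $\mathrm{Visit}(v,E)$ runs at the first step of $v$:

1. **Open.** If $|v|\ge h$, *open* every type $\tau$ that was not opened at an ancestor and whose lag is at least $2|v|$. For each such type and each cell $C$ of $v$, in turn:
   - Ask for $X_{\tau,C}$, producing the answer with the Reader. This is a *count question*.
   - Ask for $D_{\tau,C}$.
   - Create one *ticket*, pending at $C$, for each of the $X_{\tau,C}$ ghost requests. Give distinct tickets to the real requests just read.
2. **Locate.** For each ticket pending at $v$, ask a *location question*. If the ghost's span lies inside a child of $v$, the answer names that child, and the ticket becomes pending there. Otherwise the answer is the ghost's placement, which is assigned to the ticket's holder, if any.
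3. **Forget.** Visit each child at its first step. Both children start from the event $E$ reached at the end of Step 2.

The right child therefore ignores everything the left child learned about $\Omega$. Only the pointers carry over.

## 3 Theoretical Guarantees

### 3.1 Problem Formulation

An online policy knows the system and the rates, and sees each request's type on arrival. Let $N_t$ be the number of requests with $a\le t<c$. The total end-to-end latency accrued by time $T$ is $\mathrm{TEL}_T=\sum_{t<T}N_t$.

Let $\mathrm{OPT}_\gamma(T)$ be the expected minimum total latency of the requests arriving in $[0,T)$ at rates $\gamma\lambda_\tau$. We assume it is finite for each $T$. By downward closure, it increases with $\gamma$, and optimal costs are superadditive over disjoint arrival intervals.

For a stationary system, define the mean latencies
$$L(\pi)=\sup_T\frac{\mathbb E[\mathrm{TEL}_T(\pi)]}{\lambda T},\qquad 
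L^*_\gamma=\sup_T\frac{\mathrm{OPT}_\gamma(T)}{\gamma\lambda T}=\lim_{T\to\infty}\frac{\mathrm{OPT}_\gamma(T)}{\gamma\lambda T}.$$
The first measures latency through Little's law. Appendix B.6 gives the same upper bounds for the complete latencies of a finite instance. The bounds are informative whenever $L^*_{1+\varepsilon}$ is finite.

### 3.2 Information-Centric Insight

An imitator of the optimum commits to decisions that are correlated with future ghost arrivals. Given those decisions, the ghost arrivals are no longer Poisson. Lemma 2.1 prices this mismatch: each nat of relative entropy leaves $O(1/\varepsilon)$ additional real requests unread.

The total mismatch is bounded by the information that the decisions carry. A placement carries about $\ln\kappa$ nats, and the Forget step confines them to one cell. The shape of the constraints never enters this accounting.

### 3.3 Upper Bounds under Poisson Arrivals

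**Theorem 3.1 (Prophet Inequality for Latency).** *There is an absolute constant $C_0$ such that, for every scheduling system of Section 2.1, every $\varepsilon\in(0,1]$ and every $T$, Lazy Hindsight is online and feasible, and*
$$\mathbb E[\mathrm{TEL}_T]\le C_0\,\varepsilon^{-5}\log(2/\varepsilon)\,\log(2\kappa)\cdot \mathrm{OPT}_{1+\varepsilon}(2T).$$

*Proof Sketch.* The latency is controlled by $A=\mathbb E\sum\lambda_\tau|v|^2$, summed over the pairs with $\tau$ opened at $v$. The slack makes lags drift down, so $A$ is bounded by the weighted relative entropy of the count questions. Along any root-to-leaf path, all answers are distributed as if they came from one ghost instance. The chain rule then bounds this entropy by a small multiple of $A$, plus a charge for ghosts that overrun their cells. Those ghosts have large latency in the optimum, which pays the charge. The complete proof is in Appendix B. ∎

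Dividing by $\lambda T$ and using $\kappa\le Go_{\max}$ gives the following.

**Corollary 3.1.1 (KV caches without spare memory).** *In every stationary system,*
$$L(\text{Lazy Hindsight})\le O\big(\varepsilon^{-6}\log(2Go_{\max})\big)\,L^*_{1+\varepsilon}.$$
*This includes LLM inference on $G$ GPUs with any capacities and any joint law of prompt and output lengths, provided each request fits on some GPU.*

The factor $\log o_{\max}$ pays for specifying start times exactly. It disappears when they can be rounded.

**Theorem 3.2 (Length-Free Bounds).** *Let $\varepsilon,\delta\in(0,1]$.*

*(a) Every static system has an online policy $\pi$ with $L(\pi)\le O(\varepsilon^{-6}\log 2G)\,L^*_{1+\varepsilon}$.*

*(b) For LLM inference, an online policy with capacities $(1+\delta)M_g$ has $L(\pi)\le O(\varepsilon^{-6}\log(2G/\delta))\,L^*_{1+\varepsilon}$, where the benchmark uses capacities $M_g$.*

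The proof is in Appendix C. Table 1 lists some consequences.

*Table 1: Ratio to the hindsight optimum at $1+\varepsilon$ times the traffic, for fixed $\varepsilon$. All systems are slotted and non-preemptive, with finitely many types and known lengths.*

| System | Ratio |
|---|---|
| M/G/$k$, any $k$ and any size distribution | $O(1)$ |
| Multiserver jobs sharing any number of pooled resources | $O(1)$ |
| Unit packets with any downward-closed set of service vectors | $O(1)$ |
| Fixed multi-resource demands placed on $G$ servers | $O(\log 2G)$ |
| KV caches on $G$ GPUs, no spare memory | $O(\log 2Go_{\max})$ |
| KV caches on $G$ GPUs, $1+\delta$ times the memory | $O(\log(2G/\delta))$ |

### 3.4 Lower Bounds under Poisson Arrivals

**Theorem 3.3 (The Logarithm Is Necessary).** *For every $G\ge32$ there is a static system with $G$ modes and $\kappa\le G\log_2G$ in which $L^*_\gamma=O(1)$ for all $\gamma\in[1,2]$, while every online policy has $L(\pi)=\Omega(\log G)$.*

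**Theorem 3.4 (Slack Is Necessary).** *For every large $k$ there is a static system with $k$ types and $\kappa=1$ in which $L_1^*=O(1)$, while every online policy has $L(\pi)=\Omega(\log k)$.*

Both are proved in Appendix D. Theorem 3.4 transfers the separation of Spencer, Sudan and Xu [8] to our model, and the mechanism is theirs.

**Remark.** For each fixed $\varepsilon\in(0,1]$, the worst-case value of hindsight over stationary systems of resolution at most $\kappa$ is thus $\Theta(\log2\kappa)$. The two hard systems are not KV-cache systems.

## 4 Conclusion

Under Poisson arrivals with known rates and lengths, and with any fixed slack in load, hindsight improves non-preemptive mean latency by a factor at most proportional to the number of bits in one placement decision. This holds for every downward-closed constraint, including growing KV caches on a cluster.

Three questions remain open. We do not know whether $\log o_{\max}$ is needed for KV caches without spare memory. We have not determined the best dependence on $\varepsilon$. Finally, our policy samples from conditional laws of an optimal schedule, and we have no efficient policy with the same guarantee.

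## Appendix A. Related Works

**LLM inference scheduling.** Constant approximation ratios are known when all requests arrive together [1–5]. Adversarial arrivals force polynomial ratios [2, 6], as they do for classical non-preemptive flow time [7]. For stochastic arrivals, the closest results are those of [1] and [5] described in the introduction. Other work proves stability [10] or fluid-scale optimality [9].

**The value of future information.** Spencer, Sudan and Xu [8] exhibit an unbounded heavy-traffic gap between online and offline admission control. Constant ratios of expectations under Poisson arrivals are known for particular delay problems, such as matching [12]. Preemptive multiserver-job policies are heavy-traffic optimal under divisibility assumptions [11]. For reward maximization under general downward-closed constraints, prophet inequalities lose polylogarithmic factors in the number of elements [13].

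**Borrowed techniques.** Acting on statistics of the offline optimum is familiar from stochastic matching [14]. Converting relative entropy into a sequential coupling is Marton's method [17], and the birth process in Lemma 2.1 comes from [15, 16]. Conditioning separately in the two halves of a dyadic time interval resembles the rounding of [18]. Quadratic drift [19] and time stretching [20] are standard. The new ingredients are the lag-driven choice of when to reveal each type, and the bound of Lemma B.4.

## Appendix B. Detailed Proofs for the Main Bound

### B.1 Proof of Lemma 2.1

Let $f$ be the density of $Q$. For $u\in[0,\mu]$ put
$$F(u,x)=\mathbb E f\big(x+\mathrm{Poi}(\mu-u)\big),\qquad r(u,x)=\frac{F(u,x+1)}{F(u,x)} .$$
Reweight a unit-rate Poisson process on $[0,\mu]$ by $f$ of its final count. By Doob's transform, the result is a birth process $X_u$ with rate $r_u=r(u,X_{u-})$, and $X_\mu\sim Q$. States with $F=0$ are never reached.

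Let $\Pi$ be the given Poisson process and $\Pi'$ an independent one. Generate the birth process by the time change
$$X_u=\Pi\Big(\int_0^u\min(r_y,1)\,dy\Big)+\Pi'\Big(\int_0^u(r_y-1)^+dy\Big).$$
This reads $\Pi$ up to the stopping time $\Lambda=\int_0^\mu\min(r_u,1)\,du\le\mu$. The output $X=X_\mu$ is at least $\Pi(\Lambda)$.

Let $\varphi(r)=r\ln r-r+1\ge0$. Since $\partial_u\ln F=1-r$ and $F(0,0)=1$, Dynkin's formula gives
$$\mathbb E\int_0^{S_j}\varphi(r_u)\,du=\mathbb E\ln F(S_j,X_{S_j}),$$
where $S_j$ is the earlier of $(1-1/j)\mu$ and the $j$-th birth time. As $\ln F$ is bounded above, monotone convergence and the reverse Fatou lemma give
$$\mathbb E\int_0^\mu\varphi(r_u)\,du\le\mathbb E\ln f(X_\mu)=\mathrm{KL}(Q\,\|\,\mathrm{Poi}(\mu)).$$

Finally, $\mu-\Lambda=\int_0^\mu(1-r_u)^+du$. For $r\le1$ we have $\varphi(r)\ge(1-r)^2/2$, so $(1-r)^+\le\theta/2+\varphi(r)/\theta$ for all $r\ge0$. Integrating proves the lemma. ∎

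### B.2 Feasibility

**Lemma B.1.** *Lazy Hindsight is well defined, online and feasible. A request read at node $v$ completes by the end of $v$.*

*Proof.* The variable $\Omega$ takes countably many values, so every event $E$ reached has positive probability. The conditional law $Q$ of $X_{\tau,C}$ satisfies
$$Q(x)\le\frac{\Pr[\mathrm{Poi}(\mu)\ge x]}{\Pr[E]}\le \frac{e^\mu\Pr[\mathrm{Poi}(\mu)=x]}{\Pr[E]},$$
so Lemma 2.1 applies.

Opening $\tau$ at $v$ advances its pointer by at most $(1+\beta)|v|\le2|v|$, which is at most the lag. Thus every request read has already arrived. Each ticket descends along one path and receives exactly one placement. This happens at the first step of a node that contains the span and lies inside $v$.

Fix a step $t$. Every assigned placement covering $t$ was revealed at a node containing $t$, so it is recorded in the final event at leaf $t$. Take any outcome $\Omega$ in that event. Each type opens at most once on this path, and its cells are disjoint. Hence these placements belong to distinct requests in the feasible schedule of $\Omega$. Downward closure gives feasibility at $t$. ∎

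### B.3 Drift of the Lags

If $T<h$, then $\mathbb E[\mathrm{TEL}_T]\le\lambda T^2\le h\,\mathrm{OPT}_\gamma(T)$, since every latency is at least 1. So assume $T\ge h$, and let $H\in[T,2T]$ be the end of a root. Let $O$ be the expected total ghost latency, summed over the roots in $[0,H)$. Then
$$\lambda H\le O\le\mathrm{OPT}_\gamma(2T).\tag{1}$$

All sums below range over nodes in $[0,H)$. For a count question, write $v$ for its node, $\mu$ for its Poisson mean, $X$ and $D$ for the two answers for its cell, and $K=\mathrm{KL}(Q\,\|\,\mathrm{Poi}(\mu))$. Define
$$A=\mathbb E\sum_{\tau\text{ opened at }v}\lambda_\tau|v|^2,\qquad I=\mathbb E\sum_{\text{count questions}}|v|\,K .$$
Note that $A$ is finite and $\mathbb E\sum_{\text{count}}|v|\mu\le2A$.

The *history* consists of the answers, pointer positions and timestamps read so far. Pointers advance by stopping times. Given the history, the unread parts of the streams are therefore independent Poisson processes.

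**Lemma B.2.** *We have*
$$\mathbb E[\mathrm{TEL}_H]\le6A+3\lambda hH,\qquad 2\beta A\le\frac{144}{\beta}I+5\lambda hH .$$

*Proof.* Call a node of length $h$ *idle* for $\tau$ if $\tau$ is opened neither there nor at an ancestor. The open and idle nodes of $\tau$ partition $[0,H)$. Let $w$ be the lag on entering such a node $v$.

If $v$ is idle, then $w<2h$. If $v$ is open, then
$$2|v|\le w<5|v| .$$
Indeed, $v$ is not a root, since a root starts no later than its own length. The lag was below $4|v|$ on entering the parent, at most $|v|$ steps earlier.

By Lemma B.1, every type-$\tau$ request present during $v$ has its timestamp between the entry pointer and the end of $v$. Given the history, the expected number of these is $\lambda_\tau(w+|v|)$. Their expected latency accrued during $v$ is at most $6\lambda_\tau|v|^2$ if $v$ is open, and at most $3\lambda_\tau h^2$ if it is idle. Summing gives the first inequality.

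Let $w'$ be the lag at the end of $v$. For an idle node, $w'^2-w^2\le5h^2$. For an open node, put
$$Z=\sum_{\text{cells of }v}(\mu-\Lambda)\in[0,\,2\lambda_\tau|v|].$$
Then $w'=w-\beta|v|+Z/\lambda_\tau$, and so
$$\lambda_\tau(w'^2-w^2)\le-4\beta\lambda_\tau|v|^2+10|v|Z+\beta^2\lambda_\tau|v|^2+2|v|Z\le-3\beta\lambda_\tau|v|^2+12|v|Z .$$
Lags start at zero, so these increments have a nonnegative sum. Thus
$$3\beta A\le12\,\mathbb E\sum|v|Z+5\lambda hH.$$
Apply Lemma 2.1 conditionally on the history, with $\theta=\beta/12$. It gives $12\,\mathbb E\sum|v|Z\le\beta A+144I/\beta$, which proves the second inequality. ∎

### B.4 The Information Bound

**Lemma B.3 (One path sees one ghost instance).** *Fix a step $t$. The history can be generated from one ghost instance $\Omega$ for the root of $t$ and an independent seed $\xi$, so that all questions at nodes containing $t$ are answered truthfully from $\Omega$. At any point on this path, given $\xi$ and the earlier answers on the path, $\Omega$ has its original law conditioned on the current event $E$.*

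*Proof.* Answer the questions on the path from $\Omega$. Use a fresh coordinate of $\xi$ for every other random choice. These choices are the answers off the path, and the remaining outcome of each Reader call, drawn from its conditional law given $X$.

Once $\xi$ is fixed, the history, and hence the next question, is a function of the earlier answers on the path. The set of outcomes $\Omega$ producing those answers is exactly $E$, because the Forget step excludes all other answers from $E$. This proves the second claim.

Consequently each answer on the path has the conditional law prescribed by the policy. So does every other choice, and the history has the correct law. ∎

**Lemma B.4.** $I\le12\zeta A+2h\ln(1/\zeta)\,O$.

*Proof.* **Step 1: One path.** Fix $t$, use Lemma B.3, and condition on $\xi$. The questions on the path form a deterministic decision tree for $\Omega$. Let $P(\mathbf a)$ be the probability of a complete answer sequence $\mathbf a$. Define a reference probability $R(\mathbf a)$ by multiplying the following laws:

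- $\mathrm{Poi}(\mu)$ for an answer $X$;
- $\mathrm{Poi}(\zeta\mu)$ for an answer $D$;
- the uniform law on $\kappa+2$ symbols for a location question.

The last choice is valid because a span that lies in a node but in neither child covers the last step of the left child, or the node's only step if it is a leaf. At most $\kappa$ placements of the type cover that step.

Treat the location questions at a node as one question, so that the decision tree has bounded depth. By the chain rule for relative entropy, all of whose terms are nonnegative,
$$\mathbb E\sum_{\text{count questions on the path}}K\le\mathbb E\ln\frac{P(\mathbf a)}{R(\mathbf a)} .$$

A fixed sequence $\mathbf a$ determines which pairs (type, cell head) were queried. These regions of the ghost arrival process are disjoint, and $\mathbf a$ prescribes the number $x+d$ of arrivals in each. Hence $P(\mathbf a)\le\prod p_\mu(x+d)$, where $p_\mu$ is the Poisson mass function. Moreover,
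$$\frac{p_\mu(x+d)}{p_\mu(x)\,p_{\zeta\mu}(d)}=e^{\zeta\mu}\zeta^{-d}\binom{x+d}{d}^{-1}\le e^{\zeta\mu}\zeta^{-d}.$$
Therefore
$$\ln\frac{P(\mathbf a)}{R(\mathbf a)}\le\sum_{\text{count}}\Big(\zeta\mu+D\ln\frac1\zeta\Big)+\ln(\kappa+2)\cdot\#\{\text{location questions}\}.$$

Average over $\xi$ and sum over $t<H$. A question at a node $u$ lies on $|u|$ paths, so
$$I\le2\zeta A+\ln\frac1\zeta\ \mathbb E\sum_{\text{count}}|v|D+\ln(\kappa+2)\ \mathbb E\sum_{\text{location questions at }u}|u| .\tag{2}$$

**Step 2: Ghosts that overrun their cells.** Let $Y_{\tau,a}$ be the total latency of the type-$\tau$ ghosts arriving at step $a$. A ghost counted by $D$ arrives in the head of a cell and finishes after that cell. Its latency exceeds $\eta|v|/n=|v|/h$. So, for every $\Omega$,
$$|v|\sum_{C\text{ cell of }v}D_{\tau,C}\le h\sum_{a\in v}Y_{\tau,a}.$$

Let $J_{\tau,v}$ indicate that $\tau$ opens at $v$, and let $E_v$ be the event on entering $v$. Both are determined by the history on entry. Thus
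$$\mathbb E\sum_{\text{count}}|v|D\le h\sum_{\tau,a}\ \sum_{v\ni a}\mathbb E\big[J_{\tau,v}\,\mathbb E[Y_{\tau,a}\mid E_v]\big].$$
Apply Lemma B.3 to the path of $a$. The inner sum becomes $\mathbb E[Y_{\tau,a}\sum_{v\ni a}J_{\tau,v}]\le\mathbb E[Y_{\tau,a}]$, since a type opens at most once on a path. Hence
$$\mathbb E\sum_{\text{count}}|v|D\le hO.\tag{3}$$
The same argument with arrival counts in place of latencies gives $\mathbb E\sum_{\text{count}}|v|X\le\gamma\lambda H^2$.

**Step 3: Location questions.** A ticket created at $v$ is questioned at nested nodes whose lengths sum to less than $2|v|/n$. By the choice of $n$, the last term of (2) is at most $\zeta\,\mathbb E\sum_{\text{count}}|v|X$. In particular, $I$ is finite.

The variational inequality for relative entropy gives
$$\mathbb E_QX\le K+\ln\mathbb E\,e^{\mathrm{Poi}(\mu)}\le K+2\mu.$$
So the last term of (2) is at most $\zeta(I+4A)$. Together with (3),
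$$I\le6\zeta A+\zeta I+h\ln(1/\zeta)\,O .$$
Since $\zeta\le1/2$, the lemma follows. ∎

### B.5 Proof of Theorem 3.1

Substitute Lemma B.4 into Lemma B.2. As $144\cdot12\,\zeta/\beta=\beta$, inequality (1) gives
$$A\le h\Big(\frac{288\ln(1/\zeta)}{\beta^2}+\frac5\beta\Big)O,\qquad \mathbb E[\mathrm{TEL}_T]\le6A+3hO .$$
Now use $\beta\ge\varepsilon/2$, $h=O(\varepsilon^{-3}\log2\kappa)$ and $O\le\mathrm{OPT}_\gamma(2T)$. ∎

### B.6 Complete Latencies on a Finite Horizon

Suppose the system is stationary and real arrivals stop at a known time $T$. Let $\pi$ be the policy of Corollary 3.1.1 or Theorem 3.2. Modify it as follows:

1. Run $\pi$, feeding it dummy arrivals after $T$.
2. Stop starting requests at a uniformly random step $x\in[T,2T)$. Each running placement lies in its root, so it ends by $4T$.
3. Serve the unstarted real requests according to the optimal schedule of the real instance, shifted by $4T$.

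A request unfinished at $x$ has latency at most $4T$ plus its latency in that optimal schedule. Also $\mathbb E N_x\le\mathbb E[\mathrm{TEL}_{2T}(\pi)]/T$. The expected sum of all latencies is therefore at most
$$5\,\mathbb E[\mathrm{TEL}_{2T}(\pi)]+\mathrm{OPT}_1(T)\le\lambda T\big(10L(\pi)+2L^*_{1+\varepsilon}\big).$$

## Appendix C. Proof of Theorem 3.2

Let $\sigma=\sqrt{1+\varepsilon}$, so $\sigma-1\ge\varepsilon/3$. Let $\rho=\frac12\min(\delta,\sigma-1)$, taking $\delta=1$ in part (a).

Define a *grid system* that keeps a placement of duration $o$ only if its completion time is a multiple of $1+\lfloor\rho o\rfloor$. In part (b), give it capacities $(1+\delta)M_g$. Its resolution is at most $G\lceil1/\rho\rceil$. We show that
$$\mathrm{OPT}^{\rm grid}_\sigma(T)\le5\,\mathrm{OPT}_{1+\varepsilon}(T).\tag{4}$$
Both parts then follow by applying Theorem 3.1 to the grid system with slack $\sigma-1$.

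**Construction.** Take an instance at rates $(1+\varepsilon)\lambda_\tau$ and an optimal schedule. Multiplying all timestamps by $\sigma$ yields Poisson arrivals at rates $\sigma\lambda_\tau$. Discard those beyond $T$.

Let $\psi(c)=\lfloor\sigma c\rfloor+2$. For integers $c$ and $r\ge0$,
$$\psi(c+r)-\psi(c)\ge r+\lfloor(\sigma-1)r\rfloor .\tag{5}$$
A request with duration $o$ and completion time $c$ keeps its mode. Its new completion time is $c'=\psi(c)-e$, where the integer $e\in[0,\rho o]$ rounds down to its grid.

By (5), the new start satisfies $c'-o\ge\psi(c-o)$. This is at least the new arrival step, since the old timestamp is below $c-o+1$. A latency $\ell\ge1$ becomes at most $\sigma\ell+3\le5\ell$.

**Feasibility.** Fix a new step $t$, and let $c_0$ be the least integer with $\psi(c_0)>t$. A request running at $t$ has $\psi(c-o)\le t<\psi(c)$, so $c-o<c_0\le c$. It was therefore running at the old step $c_0-1$. Downward closure proves feasibility in part (a).

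For part (b), let $r=c-c_0$. The request held $s+o-r$ tokens at the old step. By (5), at the new step it holds
$$s+o-(c'-1-t)\le(s+o-r)+e-\lfloor(\sigma-1)r\rfloor .$$
If $r\ge o/2$, then $e\le\lfloor(\sigma-1)r\rfloor$ and the footprint has not grown. Otherwise the old footprint exceeds $o/2$, and it grows by at most $e\le\delta o/2$. In both cases it grows by a factor of at most $1+\delta$. This proves (4). ∎

## Appendix D. Proofs of the Lower Bounds

Both proofs use one observation. If $L(\pi)<\infty$, then $\mathbb E N_T$ is bounded along an infinite sequence of times $T$.

### D.1 Proof of Theorem 3.3

Let $k=\lfloor\frac15\log_2G\rfloor$. There are $G$ machines and two kinds of requests.

- *Long* requests arrive at rate $1/(16k)$. Each lasts $2k$ steps and occupies one machine of the scheduler's choice. At most one may run at a time.
- For each $S\subseteq[G]$ there is a *short* type of duration 1 and rate $2^{-G}/2$. Any number of them may run at a step when no long request occupies a machine in $S$.

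Thus $\kappa=2kG$ and $\lambda\in[1/2,1]$.

**Online.** Once a long request starts, short requests blocked by it arrive at rate $1/4$, whichever machine it uses. Their expected total wait is at least
$$\frac14\sum_{j=1}^{2k-1}(2k-j)\ge \frac{k^2}{4}.$$
If $L(\pi)<\infty$, then along the sequence above, $T/(16k)-o(T)$ long requests finish by $T$ in expectation. Their spans are disjoint, so $L(\pi)\ge k/64$.

**Hindsight.** It suffices to treat $\gamma=2$. Divide time into frames of $2k+1$ steps. In the first $2k$ steps of each frame, serve the oldest long request from earlier frames. This is a slotted M/D/1 queue with load at most $3/8$. Long requests thus have mean latency $O(k)$ and cost $O(1)$ per step.

Let $Y\sim\mathrm{Poi}(2k)$ count the short arrivals in those $2k$ steps. If some machine lies outside all their sets, put the long request there, and no short request waits. Otherwise call the frame *bad*, and serve its short requests in its last step.

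Given $Y\le4k$, the frame is bad with probability at most $(1-2^{-4k})^G\le e^{-2^k}$. By Chebyshev's inequality, $\mathbb E[Y;\,Y>4k]=2k\Pr[Y\ge4k]\le1$. So $\mathbb E[Y;\text{bad}]=O(1)$, and short requests also cost $O(1)$ per step. ∎

### D.2 Proof of Theorem 3.4

There are $k$ types of unit duration, each with rate 2. Serving $x_\tau$ requests of each type $\tau$ in one step is feasible if and only if
$$\sum_\tau(x_\tau-1)^+\le k+2.$$
In other words, each type has a home server, and there is a shared pool of $k+2$ servers.

**Online.** Suppose $L=L(\pi)<\infty$. Call a pair $(\tau,t)$ *empty* if no type-$\tau$ request is served at $t$. A step with $i$ empty pairs serves at most $2k+2-i$ requests. Along the sequence above, the expected number of empty pairs before $T$ is thus at most $2T+o(T)$.

Let $q=\lceil4L\rceil$. By Markov's inequality, in expectation at least half of the pairs $(\tau,t)$ have at most $q$ type-$\tau$ requests present. With probability $e^{-2q}$, no more arrive in the next $q$ steps. In that case one of $(\tau,t),\dots,(\tau,t+q)$ is empty. Each empty pair is counted at most $q+1$ times, so
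$$\frac{k\,e^{-2q}}{2(q+1)}\le2 .$$
Hence $L=\Omega(\log k)$.

**Hindsight.** Let $A_\tau(t)$ be the number of type-$\tau$ arrivals at $t$. Define
$$V_\tau(t)=\sup_{j\ge0}\sum_{i=t}^{t+j-1}\big(1-A_\tau(i)\big).$$
These variables are stationary in $t$, independent across types, and have exponential tails with absolute constants. They satisfy $V_\tau(t)=(V_\tau(t+1)+1-A_\tau(t))^+$.

Start with $V_\tau(0)$ dummy requests at each home server. At step $t$, serve one request at home and keep $V_\tau(t+1)$. Send the remaining $V_\tau(t)+A_\tau(t)-1-V_\tau(t+1)\ge0$ to the pool.

Let $A(t)$ and $V(t)$ be the sums over types. By Lindley's recursion, the pool backlog at time $t$ is at most
$$\max_{0\le j\le t}\sum_{i=t-j}^{t-1}\big(A(i)-2k-1\big)+\max_{0\le j\le t}\big(V(t-j)-j\big).$$
Kingman's bound [21] states that a random walk with step mean $-a<0$ and step variance $b$ has expected maximum at most $b/(2a)$. So the first term has mean at most $k$. The second has mean at most
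$$\mathbb EV+\sum_{j\ge0}\mathbb E(V-\mathbb EV-j)^+=O(1+\mathbb EV+\operatorname{Var}V)=O(k).$$

Thus $\mathbb EN_t=O(k)$ for all $t$. For fixed $k$, both maxima have exponential tails uniformly in $t$. Clearing the system at time $T$ therefore costs at most $\mathbb E[N_T^2]$, which is bounded in $T$. Since $\lambda=2k$, we obtain $L_1^*=O(1)$. ∎
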